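\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\runin}[1]{\par\medskip\noindent\emph{#1.---}\ignorespaces}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fX}{\mathfrak X}
\newcommand{\fG}{\mathfrak G}
\newcommand{\nz}[1]{\lVert#1\rVert_{[0]}}
\newcommand{\no}[1]{\lVert#1\rVert_{[1]}}

\begin{document}
\title{Many-body thermal channels: locality at weak coupling\\
and a singularity at infinite temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum channel entropy principle replaces a complex evolution by the
noisiest channel that agrees with the available data. We ask whether this
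substitute is simple when the system has $n\gg1$ sites. Our data are
few-site marginals of the evolution on a geometry of bounded degree, taken
with all other inputs maximally mixed. Suppose that they lie within a small,
$n$-independent distance of those of independent copies of a generic one-site
channel. We prove that the compatible channel of largest entropy on the
maximally entangled input is then exactly a random product of channels on
small clusters. It is quasi-local on all inputs, it cannot entangle different
sites, and $O(n^2\log n)$ experiments determine it to fixed accuracy in
diamond norm. Every maximizer of the worst-case channel entropy has
asymptotically the same few-site marginals, on average over the system.
We also show that the usual route to such results is closed. For almost every
translation-invariant nearest-neighbor constraint on a qubit chain, the
high-temperature series of the channel free energy has radius of convergence
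zero.
\end{abstract}
\maketitle

Thermal states owe much of their usefulness to their simple structure. For a
local Hamiltonian at high temperature, the free energy is analytic and
correlations decay exponentially~\cite{BR,Kliesch}. The state is
separable~\cite{BLMT} and can be learned from few samples~\cite{HKT}; see
refs.~\cite{PZC,KYL} for recent developments. On a translation-invariant
chain, analyticity persists at all temperatures~\cite{Araki}.

Faist and Khatri have extended Jaynes' principle from states to
dynamics~\cite{FK1,FK2}; see also the independent work of Das and
Sen~\cite{DS}. Their \emph{thermal quantum channel} maximizes a channel
entropy~\cite{GW} subject to linear constraints, and is meant to be a simple
model of a complex many-body evolution. They determine its algebraic form, and
they name decay of correlations, algorithms and large-scale learning as
directions for further work. To our knowledge, no locality estimate uniform in
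the system size has been available for thermal channels with general
interacting constraints.

The obstacle is trace preservation. On $n$ qubits it amounts to $4^n$
constraints, and their Lagrange multiplier is an unknown operator $F$ acting
on the entire input. The methods for states need a local Hamiltonian to start
from. Here the Hamiltonian contains $F$, so its locality has to be proved. A
related difficulty arises for the logarithm of a marginal of a Gibbs state,
which ref.~\cite{BCP} controls under a commutativity hypothesis. Multipliers
such as $F$ also appear in noncommutative entropic optimal
transport~\cite{FGP}.

Here, we show that weakly correlated local data generically force $F$ to be
quasi-local, and we obtain an exact and elementary description of the
resulting channel. The mechanism is the disturbance that the channel inflicts
on its input. This disturbance vanishes at infinite temperature, and we prove
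that the free energy is generically singular there, even in one dimension.

We first fix the setting and state three theorems. We then give examples and
an application to learning, and explain the method. All proofs are in the
Appendix.

\runin{Setting}
Each of $n$ sites $x$ has an input $A_x$, an output $B_x$ and a reference
$R_x$, all of dimension $d\geq2$. Let $\tau$ be the normalized trace and $E$
the normalized partial trace over the outputs. We describe a channel $\cM$ by
its rescaled Choi matrix $J_\cM=d^n\cM(\Phi_{A:R})$, where
$|\Phi_{A:R}\rangle=\sum_i|i\rangle|i\rangle$. Channels then correspond to
operators $J\geq0$ with $EJ=1$. The relative entropy of two Choi states is
$D(J'\Vert J)=\tau[J'(\log J'-\log J)]$.

The channel entropy $S(\cM)$ is the minimum, over inputs, of the conditional
entropy $S(B|R)$ of the output~\cite{GW}. For the maximally entangled input
this conditional entropy is
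\begin{equation}
 S_\pi(\cM)=n\log d-\tau(J_\cM\log J_\cM).
\end{equation}

The geometry is given by a family of nonempty sets of sites called
\emph{patches}, such as the sites and edges of a lattice. Single sites and
nonempty subsets of patches are patches, and each site lies in at most
$\Delta$ patches. Sites that share a patch are at distance one. A
\emph{cluster} $\gamma$ is a nonempty set of patches that is connected through
overlaps. It has $|\gamma|$ patches and covers a set of sites $\bar\gamma$.

For a set $X$ of sites, the \emph{marginal} $\cM_X$ is the channel seen on $X$
when the other inputs are maximally mixed and the other outputs are discarded.
Our data about an evolution $\cU$ are its marginals $\cU_Z$ on all patches
$Z$. Among the channels with these marginals, let $\cT$ maximize $S_\pi$ and
let $\cT^*$ maximize $S$. In the language of ref.~\cite{FK1}, $\cT^*$ is a
thermal channel and $\cT$ is the thermal channel with respect to the maximally
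mixed state.

We call a one-site channel $\cN$, with Choi matrix $j$, \emph{nondegenerate}
if $j>0$ and the only operators on $R_x$ that commute with $j$ are scalars.
Almost every channel is nondegenerate. The completely depolarizing channel
$j=1$, which plays the role of infinite temperature, is not.

Finally, we say what we mean by simple. A \emph{parity channel} performs a
two-outcome measurement on each of its sites. It then prepares a random product
state whose distribution depends only on the parity of the outcomes. A
\emph{cluster channel with parameter $\eta$} has the form
\begin{equation}\label{eq:cluster}
 \mathbb E_\Gamma\Bigl[\;\bigotimes_{\gamma\in\Gamma}\cM_\gamma\otimes
 \cN^{\otimes\text{rest}}\Bigr].
\end{equation}
Here $\Gamma$ is a random family of clusters covering disjoint sets of sites,
and $\cN$ is a one-site channel. Each $\cM_\gamma$ acts on $\bar\gamma$ as a
mixture of product channels and parity channels. For every $m\geq1$, a given
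site is covered by a cluster with $|\gamma|\geq m$ with probability at most
$\eta^m$.

\runin{Main technical results}
Our first theorem describes $\cT$ at weak coupling. It assumes nothing about
$\cU$ beyond its local data.

\begin{theorem}\label{thm:local}
Let $\cN$ be nondegenerate. There are $\epsilon_0,C>0$, depending only on
$\cN$ and $\Delta$, with the following property. If
$\lVert\cU_Z-\cN^{\otimes Z}\rVert_\diamond\leq\epsilon\leq\epsilon_0$ for all
patches $Z$, then:
\begin{enumerate}
\item[(i)] $\cT$ is a cluster channel with parameter $C\epsilon$.
\item[(ii)] $\log J_\cT=\sum_x\log j_x+\sum_\gamma K_\gamma$, where $K_\gamma$
acts on $\bar\gamma$ and $\lVert K_\gamma\rVert\leq(C\epsilon)^{|\gamma|}$.
\item[(iii)] If $\cU'$ obeys the same hypothesis and yields $\cT'$, then
$\lVert\cT-\cT'\rVert_\diamond\leq
Cn\max_Z\lVert\cU_Z-\cU'_Z\rVert_\diamond$.
\end{enumerate}
\end{theorem}

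By (i), $\cT$ can be implemented exactly with one-site operations, shared
randomness and classical communication inside clusters. With high probability,
all clusters have $O(\log n)$ sites. In particular, $\cT$ creates no
entanglement between sites.

It also obeys a bound of Lieb--Robinson type. Let $O$ be an output observable
on a set $X$. Drop from~\eqref{eq:cluster} every $\Gamma$ in which a cluster
with $|\gamma|>\ell$ meets $X$. What remains of $\cT^\dagger(O)$ is an operator
$O_\ell$ supported within distance $\ell$ of $X$, and
\begin{equation}\label{eq:cone}
 \lVert\cT^\dagger(O)-O_\ell\rVert\leq|X|\,\lVert O\rVert\,
 (C\epsilon)^{\ell+1}.
\end{equation}
Thus locality, which ref.~\cite{FK1} suggests imposing as a further
constraint, follows here from maximizing the entropy. It holds for all inputs,
although the data refer only to a maximally mixed background.

Next, we show that the worst-case entropy leads to the same local predictions.

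\begin{theorem}\label{thm:minimax}
Under the hypotheses of Theorem~\ref{thm:local}, every maximizer $\cT^*$
satisfies
\begin{equation}\label{eq:gap}
 D(J_{\cT^*}\Vert J_\cT)\leq S_\pi(\cT)-S(\cT^*)\leq Cn^{3/4}.
\end{equation}
For any disjoint sets $X_1,X_2,\dots$ of at most $\ell$ sites each,
\begin{equation}\label{eq:marg}
 \frac1n\sum_i\lVert\cT^*_{X_i}-\cT_{X_i}\rVert_\diamond\leq C_\ell\,n^{-1/8},
\end{equation}
where $C_\ell$ depends only on $\ell$, $\cN$ and $\Delta$.
\end{theorem}

For states, one would prove such results by expanding around infinite
temperature. To examine that point, we pass from the data to their Lagrange
multipliers. A Hermitian operator $H$ on $BR$ determines a unique Hermitian $F$
on $R$ such that
\begin{equation}\label{eq:gibbs}
 J=e^{H+F}\quad\text{satisfies}\quad EJ=1 .
\end{equation}
This $J$ has the largest $S_\pi$ among channels with its value of
$\tau(JH)$~\cite{FK2}. On a chain with $H_n=\sum_{x<n}h_{x,x+1}$, we define the
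free energy per site through the Legendre transform of the channel entropy,
\begin{equation}\label{eq:psi}
 \psi(h)=\lim_{n\to\infty}\frac1n\max_\cM\bigl[S(\cM)+\tau(J_\cM H_n)\bigr].
\end{equation}

\begin{theorem}\label{thm:hot}
(i) There are $\beta_0,c>0$, depending only on $d$ and $\Delta$, with the
following property. Let $H$ be a sum of Hermitian terms of norm at most
$\beta\leq\beta_0$, one on each patch, and let $J$ be given
by~\eqref{eq:gibbs}. Then some cluster channel with parameter $1/2$ has a Choi
matrix $J'$ with $D(J'\Vert J)\leq2ne^{-c/\beta}$.

(ii) Let $d=2$. For every Hermitian two-site term $h$, the
limit~\eqref{eq:psi} exists and is unchanged if $S_\pi$ replaces $S$. It has
an asymptotic expansion $\psi(\beta h)\sim\sum_kp_k(h)\beta^k$ as $\beta\to0$.
For Lebesgue-almost every $h$, this series has radius of convergence zero. In
particular, $\psi(\beta h)$ is then not analytic at $\beta=0$.
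\end{theorem}

The singularity comes from the quantum input. If all terms of $H$ are diagonal
in a product basis of $R$, then $-F$ is the logarithm of a conditional
partition function, and the standard expansion converges.

\runin{Examples}
The depolarizing channel $\rho\mapsto(1-p)\rho+p\,1/d$ is nondegenerate for
all $0<p<1$. Theorem~\ref{thm:local} therefore covers channels that retain an
arbitrarily good memory of their input, although $\epsilon_0$ depends on $p$.

Consider a layer of nondegenerate noise preceded by a Hamiltonian evolution
for time $t$. Suppose the terms acting on any one site have bounded total norm.
Then $\epsilon=O(t)$, whatever the range of the terms. The theorem applies up to
a time independent of $n$, and so describes a noisy array with weak crosstalk.

The evolution can also be unitary. Pair the sites so that no patch contains a
pair, and apply $e^{i\theta\,\mathrm{SWAP}}$ to each pair. The data are those
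of depolarizing noise with $p=\sin^2\theta$, so this unitary can replace the
noise in the previous example. The resulting $\cU$ is entangling and nonlocal,
while $\cT$ is neither.

\runin{Inference and learning}
Send halves of maximally entangled pairs through $\cU$, and perform an
informationally complete measurement on each $B_xR_x$. By Hoeffding's
inequality, $O(\xi^{-2}\log(n/p))$ runs estimate all patch data to accuracy
$\xi$, except with probability $p$. Under the hypotheses of
Theorem~\ref{thm:local}, sufficiently accurate estimates are the data of an
actual channel, in the coordinates of Lemma~\ref{lem:data}. Part (iii) then
shows that, for $0<\delta\leq1$,
\begin{equation}
 O\bigl(n^2\delta^{-2}\log(n/p)\bigr)
\end{equation}
runs determine $\cT$ to diamond distance $\delta$. If $\cU$ is itself the
thermal channel $\cT$ of its data, this learns $\cU$. The bound concerns the
number of experiments; we do not analyze the classical processing time.

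\runin{Methods and main technical advances}
The central step is to show that $F$ is holomorphic in a neighborhood of zero
coupling whose size does not depend on $n$. Linearizing~\eqref{eq:gibbs} gives
the map
\begin{equation}
 \cL(X)=\int_0^1E\bigl(J^sXJ^{1-s}\bigr)\,ds .
\end{equation}
Two losses stand in the way of perturbation theory. On an operator $X$ acting
on $m$ references, $\cL^{-1}$ is of order $m$. Moreover, imaginary-time
evolution under couplings of strength $\epsilon$ costs a factor
$e^{O(\epsilon sm)}$, and this evolution involves the unknown $F$ itself.

Nondegeneracy repairs both. It damps the integrand by $e^{-csm}$, where $s$ is
the distance to the nearer endpoint. This outweighs the growth, and the integral
over $s$ returns the missing factor $1/m$. The gain resembles parabolic
smoothing in weighted $\ell^1$ spaces~\cite{LL}. To use it, we construct a norm
in which the damping is visible before the partial trace is taken. We then
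control the partial trace by a two-sided, operator-valued version of the
Kubo--Martin--Schwinger (KMS) recursion of Greenberg~\cite{Greenberg,BR}.

To turn the resulting signed expansion into a mixture, we use Shearer's measure
from the Lov\'asz local lemma~\cite{Shearer,SS}. The idea of absorbing small
corrections into positive local terms is used for states in ref.~\cite{BLMT}.
For Theorem~\ref{thm:hot}(ii), we exhibit eigenvalues of $\cL$ that vanish at
complex inverse temperatures of order $m^{-1/2}$. We pass from this example to
almost every $h$ by a polynomial-growth argument familiar from the theory of
normal forms~\cite{PM}.

\runin{Discussion}
In an open set of local data of size independent of $n$, maximizing $S_\pi$
does produce a simple model of many-body dynamics. The reason differs from the
one for states: the expansion converges around a generic product channel, and
diverges around the channel that forgets its input.

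Our results have limits. The exact form~\eqref{eq:cluster} and the
bound~\eqref{eq:cone} are proved for $\cT$; for $\cT^*$ we prove only
Theorem~\ref{thm:minimax}. We do not treat data taken on other background
inputs, or constraints imposed separately on every input. We also leave open
whether the channel~\eqref{eq:gibbs} is exactly quasi-local at small real
$\beta$. By Theorem~\ref{thm:hot}, a proof for general constraints cannot rest
on a convergent series in $\beta$.

\clearpage
\onecolumngrid
\appendix
\section*{Appendix: Technical theorem statements and proofs}

Let $\fA$ be the algebra of operators on all systems $B_xR_x$, and
$\fR\subset\fA$ the algebra of the references. We have $E(XYX')=XE(Y)X'$ for
$X,X'\in\fR$, and $E(QY)=E(YQ)$ when $Q$ acts on the outputs. We write
$\lVert Y\rVert$ for the operator norm and
$\lVert Y\rVert_2^2=\tau(Y^\dagger Y)$. Constants depend only on $d$, $j$ and
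$\Delta$ unless indicated, and $C$ may change from line to line. Each patch has
at most $\Delta$ sites, and at most $C^m$ clusters of $m$ patches cover a given
site.

We recall the variational principle behind~\eqref{eq:gibbs}~\cite{FK2}. For
Hermitian $H$, the function $\tau(e^{H+F})-\tau(F)$ is coercive on Hermitian
$F\in\fR$. A minimizer satisfies $EJ=1$ for $J=e^{H+F}$. Every channel $J'$ has
$\tau(J'F)=\tau(F)$, and hence
\begin{equation}\label{eq:var}
 \tau(J'H)-\tau(J'\log J')=\Psi(H)-D(J'\Vert J),\qquad\Psi(H):=-\tau(F).
\end{equation}
So $J$ is the unique maximizer of the left side, and $F$ is unique. It also
follows that $\Psi$ is additive over independent systems and $1$-Lipschitz in
operator norm.

\subsection*{1. Analyticity at weak coupling}

Fix a nondegenerate $j$, and put $K_0=\sum_x\log j_x$ and $J_0=e^{K_0}$. An
\emph{interaction} is a family $V=(V_Z)$ indexed by all nonempty sets of sites,
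where $V_Z\in\fA$ acts on $Z$ and need not be Hermitian. We also write $V$ for
$\sum_ZV_Z$. For a constant $L$ chosen below, let
\[
 \lVert V\rVert_*=\max_x\sum_{Z\ni x}L^{|Z|}\lVert V_Z\rVert .
\]

\begin{theorem}[Analyticity of the multiplier]\label{thm:analytic}
There are $L,\lambda,C>0$, depending only on $j$, and a holomorphic map
$V\mapsto F(V)\in\fR$ on the ball $\lVert V\rVert_*<\lambda$, such that
$F(0)=0$ and $Ee^{K_0+V+F(V)}=1$. Its derivative with respect to $V_Z$ in the
direction $Y$ has norm at most $CL^{|Z|}\lVert Y\rVert$.

The operator $F(V)$ acts only on sites covered by nonzero terms of $V$. It is
additive over parts of $V$ that cover disjoint sets of sites, and it is
Hermitian if all $V_Z$ are.
\end{theorem}

\emph{One-site damping.}
Let $\fX$ be the space of traceless operators on $R_x$, and let
$\ell_s(X)=E(j^sXj^{1-s})$ for $0\leq s\leq1$. The map $\ell_s$ fixes $1$ and
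preserves $\fX$. In an eigenbasis of $j$,
\[
 \tau\bigl(X^\dagger\ell_s(X)\bigr)=d^{-2}\sum_{a,b}|X_{ab}|^2j_a^sj_b^{1-s}.
\]
This equals $\lVert X\rVert_2^2$ at $s=0$ and at $s=1$. Its second derivative is
at least $\lambda_{\min}(j)\lVert[\log j,X]\rVert_2^2$. By nondegeneracy, this
is at least $2c_0\lVert X\rVert_2^2$ on $\fX$, for some $c_0>0$. As self-adjoint
operators on $\fX$, therefore,
\begin{equation}\label{eq:ell}
 e^{-2s\lVert\log j\rVert}\leq\ell_s\leq1-c_0s(1-s).
\end{equation}

\emph{Weighted norms.}
On one site, $Y\mapsto E(Yj)$ is a projection onto the operators on $R_x$. Let
$\fG$ be its kernel, so that the one-site algebra is
$\mathbb C1\oplus\fX\oplus\fG$. Give these summands the Hilbert norm
$\lVert\cdot\rVert_2$ and the weights $1$, $M$ and $\delta M$, where
$\delta\leq1\leq M$.

Choosing one summand at every site defines a \emph{block} $b$ of $\fA$. Its
weight $w_b$ is the product of the chosen weights. Its support consists of the
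$|b|$ sites where the summand is not $\mathbb C1$. For the block decomposition
$Y=\sum_bY_b$, set
\[
 \nz{Y}=\sum_bw_b\lVert Y_b\rVert_2,\qquad
 \no{Y}=\sum_b(1+|b|)\,w_b\lVert Y_b\rVert_2 .
\]
Both norms are invariant under adjoints on $\fR$.

Suppose a linear map between weighted sums of Hilbert spaces has components
$T_{i'i}$. Call $\sum_{i'}w_{i'}\lVert T_{i'i}\rVert_{2\to2}/w_i$ its
\emph{gain} on the summand $i$. Hilbert-space operator norms multiply under
tensor products. A tensor product of one-site maps therefore increases
$\nz{\cdot}$ on a block by at most the product of the gains.

Let $\alpha^0_s(Y)=e^{sK_0}Ye^{-sK_0}$. For $X\in\fX$, the operator
$j^sXj^{-s}$ is $\ell_s(X)$ plus an element of $\fG$ of norm
$O(s)\lVert X\rVert_2$. For $0\leq s\leq1/2$, its gain on $\fX$ is thus at most
$1-c_0s/2+O(\delta s)$. Fix $\delta$ so that this is at most $e^{-cs}$, with
$c=c_0/4$.

Next consider the one-site maps $Y\otimes Y'\mapsto YY'$ and
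$Y\otimes Y'\mapsto E(YjY')$. When neither factor is in the scalar summand,
their gains are $O(M/(\delta M)^2)$. This also holds with $\fG^\dagger$ in place
of $\fG$ in the second factor. Fix $M\geq d$ so that all these gains are at most
$1/2$. Multiplication has gain $1$ when one factor is scalar. Hence both norms
are submultiplicative. Also $\lVert X\rVert\leq\nz X$ on $\fR$.

For $0\leq s\leq1/2$ and a sufficiently large $L$, which we now fix,
\begin{align}
 \nz{\alpha^0_sX}&\leq e^{-csm}\nz X
 &&\text{for $X$ in a block of $\fR$ with $m$ sites},\label{eq:damp}\\
 (1+|Z|)\nz{\alpha^0_sY}&\leq L^{|Z|}e^{-cs|Z|}\lVert Y\rVert
 &&\text{for any $Y$ acting on $Z\neq\emptyset$}.\label{eq:rough}
\end{align}

\emph{A priori estimates.}
For $F\in\fR$ let $[F]=\max_x\sum_{b\ni x}\nz{F_b}$, the sum being over blocks
whose support contains $x$. In the next three lemmas, $K=K_0+V+F$, $J=e^K$ and
$\alpha_s(Y)=e^{sK}Ye^{-sK}$. We assume
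\begin{equation}\label{eq:hyp}
 \lVert V\rVert_*\leq\kappa,\qquad[F]\leq\kappa,\qquad EJ=1,
\end{equation}
where $\kappa$ is a sufficiently small constant. The constants $C$ in these
lemmas do not depend on $\kappa$. Note that $K^\dagger$ satisfies~\eqref{eq:hyp}
whenever $K$ does.

\begin{lemma}[Imaginary-time evolution]\label{lem:evol}
Let $U_s=\alpha_s\circ\alpha^0_{-s}$ with $0\leq s\leq1/2$. For $Y$ in a block
with $m$ sites,
\[
 \no{U_sY}\leq2e^{csm/2}\no Y,\qquad
 \no{U_sY-Y}\leq C\kappa\,m\,e^{csm/2}\nz Y .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:damp}--\eqref{eq:hyp}, $V+F$ is a scalar plus $\sum_ZW_Z$, where
$W_Z$ acts on $Z$ and
\[
 \nz{\alpha^0_rW_Z}\leq v_Ze^{-cr|Z|}\quad(0\leq r\leq\tfrac12),\qquad
 \sum_{Z\ni x}v_Z\leq2\kappa .
\]
Let $A$ be the least constant that can replace $2$ in the first claim, for all
blocks and all $s$. It is finite because the system is finite. Differentiation
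gives
\[
 U_sY-Y=\sum_Z\int_0^sU_r\bigl([\alpha^0_rW_Z,Y]\bigr)\,dr .
\]
A commutator vanishes unless $Z$ meets the support of $Y$. In that case its
blocks have at most $m+|Z|-1$ sites, and its $[0]$-norm is at most
$2v_Ze^{-cr|Z|}\nz Y$. Summing over these $Z$,
\[
 \no{U_sY-Y}\leq2A\nz Y\sum_Zv_Z\int_0^s(m+|Z|)\,e^{cr(m-|Z|)/2}\,dr
 \leq\frac{16A\kappa}{c}\,m\,e^{csm/2}\nz Y .
\]
Indeed, each of the terms $m$ and $|Z|$ contributes at most $(2/c)e^{csm/2}$ to
the integral, and the relevant $v_Z$ sum to at most $2\kappa m$. Thus
$A\leq1+16A\kappa/c$, and $A\leq2$ for $\kappa\leq c/32$.
\end{proof}

\begin{lemma}[The partial trace]\label{lem:kms}
For all $Y\in\fA$,
\[
 \no{E(YJ)}\leq\no Y,\qquad\no{E(YJ)-E(YJ_0)}\leq C\kappa\no Y .
\]
\end{lemma}

\begin{proof}
We work in the algebra $\fA\otimes\fA^{\mathrm{op}}$, whose product is
$(Y_1\otimes Y_1')(Y_2\otimes Y_2')=Y_1Y_2\otimes Y_2'Y_1'$. Decompose the
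second factor with $\fG^\dagger$ in place of $\fG$. Each site now has nine
summands, with product weights, and we define blocks and $\no\cdot$ as before.
This norm is again submultiplicative.

Let $\cE(Y\otimes Y')=E(YJY')$, and let $A$ be the norm of $\cE$ with respect to
$\no\cdot$. It suffices to estimate $\cE$ on each block. On a block with no
factor $\fG$ or $\fG^\dagger$, the condition $EJ=1$ gives
$\cE(X\otimes X')=XX'$. There $\cE$ is a contraction.

For the other blocks we use two identities. For an operator $P$ at site $x$, set
\[
 \rho_P=\alpha_{1/2}(P)\otimes1-1\otimes\alpha_{-1/2}(P).
\]
For every $T\in\fA\otimes\fA^{\mathrm{op}}$ and every $Q$ on $B_x$,
\begin{equation}\label{eq:rel}
 \cE(T\rho_P)=0,\qquad\cE\bigl((Q\otimes1-1\otimes Q)T\bigr)=0 .
\end{equation}
The first holds because $\alpha_{1/2}(P)J=J\alpha_{-1/2}(P)$, and the second by
cyclicity of the partial trace. Define $\rho^0_P$ in the same way from
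$\alpha^0$. Lemma~\ref{lem:evol}, applied to $K$ and to $K^\dagger$, gives
$\no{\rho_P-\rho_P^0}\leq C\kappa\lVert P\rVert$.

On a single uncoupled site, the two kinds of elements in~\eqref{eq:rel} span the
kernel of $\cE^0(Y\otimes Y')=E(YjY')$. Indeed, modulo the first kind,
$Y\otimes Y'$ equals $YjY'j^{-1}\otimes1$. The map $Y\otimes Y'\mapsto YjY'$
therefore identifies the quotient with the one-site algebra. The second kind
becomes the commutators with operators on $B_x$, which span the kernel of $E$.
Hence every one-site element $e$ can be written as
\[
 e=\cE^0(e)\otimes1+\sum_Pu_{e,P}\,\rho_P^0
 +\sum_Q(Q\otimes1-1\otimes Q)\,u'_{e,Q},
\]
where $P$ and $Q$ run over fixed bases and $u,u'$ are one-site elements.

Now let $T$ lie in a block with a factor $\fG$ or $\fG^\dagger$ at $x$. Write
$T=\sum_ee\,T_e$, where $e$ runs over an orthonormal basis of the summand at $x$
and $T_e$ acts on the other sites. By~\eqref{eq:rel},
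$\cE(T)=\cE(T')+\cE(T'')$ with
\[
 T'=\sum_e(\cE^0(e)\otimes1)\,T_e,\qquad
 T''=\sum_{e,P}u_{e,P}\,T_e\,(\rho_P^0-\rho_P).
\]
The term $T'$ vanishes unless the summand at $x$ is $\fG\otimes\fG^\dagger$. In
that case $\no{T'}\leq\frac12\no T$ by the choice of $M$. The sum defining $T''$
has a bounded number of terms, and $\lVert T_e\rVert_2\leq\lVert T\rVert_2$.
Hence $\no{T''}\leq C\kappa\no T$. We obtain
$A\leq\max\{1,(\frac12+C\kappa)A\}$, so $A\leq1$. This proves the first claim.

For the second, take $T=Y\otimes1$ with $Y$ in a block. If $Y\in\fR$, the
difference is zero. Otherwise $E(YJ_0)=0$ and $T'=0$, so the difference is
$\cE(T'')$.
\end{proof}

\begin{lemma}[The linearized equation]\label{lem:lin}
Let $\cL(Y)=\int_0^1E(e^{sK}Ye^{(1-s)K})\,ds$. Then $\nz X\leq C\no{\cL X}$ for
all $X\in\fR$. Also $\no{\cL Y}\leq2L^{|Z|}\lVert Y\rVert$ for $Y$ acting on
$Z$.
\end{lemma}

\begin{proof}
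For $s\leq1/2$ the integrand is $E(\alpha_s(Y)J)$. For $s\geq1/2$ its adjoint
has this form, with $K^\dagger,Y^\dagger,1-s$ in place of $K,Y,s$. It therefore
suffices to estimate the integrand for $s\leq1/2$. The second claim follows
from $\alpha_s=U_s\alpha^0_s$, the two preceding lemmas and~\eqref{eq:rough}.

Let $\cL_0$ be the map $\cL$ for $K=K_0$. On a block of $\fR$ with $m$ sites it
acts as $\int_0^1\ell_s^{\otimes m}ds$. By~\eqref{eq:ell}, this operator is at
least $(1+2m\lVert\log j\rVert)^{-1}$. Thus $\nz X\leq C\no{\cL_0X}$ on $\fR$.

For $X$ in such a block, the two preceding lemmas and~\eqref{eq:damp} give
\[
 \no{E(\alpha_s(X)J)-E(\alpha_s^0(X)J_0)}
 \leq\no{\alpha_sX-\alpha_s^0X}+C\kappa\no{\alpha^0_sX}
 \leq C\kappa(1+m)e^{-csm/2}\nz X .
\]
The integral of $(1+m)e^{-csm/2}$ over $[0,1/2]$ is bounded uniformly in $m$.
Hence $\no{(\cL-\cL_0)X}\leq C\kappa\nz X$ on all of $\fR$. For small $\kappa$,
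the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Fix $\kappa$ as required by the three lemmas, and let $\lambda\leq\kappa$. The
map $\cL_0$ is invertible on $\fR$. The implicit function theorem therefore
gives a unique holomorphic solution near $V=0$, in a neighborhood that may
depend on $n$. Uniqueness gives the support and additivity properties there, as
well as $F(V^\dagger)=F(V)^\dagger$. By the identity theorem, these properties
persist on every ball to which $F$ extends.

Let $\lambda_*$ be the supremum of the radii, at most $\lambda$, of balls to
which $F$ extends holomorphically with $[F]<\kappa$. On the ball of radius
$\lambda_*$, differentiating $Ee^K=1$ gives $\cL(\partial_YF)=-\cL(Y)$. By
Lemma~\ref{lem:lin},
\begin{equation}\label{eq:deriv}
 \nz{\partial_YF}\leq CL^{|Z|}\lVert Y\rVert .
\end{equation}
Let $V^x$ be obtained from $V$ by deleting the terms with $Z\ni x$. Then
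$F(V^x)$ has no block whose support contains $x$. Integrating~\eqref{eq:deriv}
from $V^x$ to $V$,
\[
 \sum_{b\ni x}\nz{F(V)_b}\leq\nz{F(V)-F(V^x)}\leq C\lambda .
\]
Choose $\lambda$ with $C\lambda\leq\kappa/2$, so that $[F]\leq\kappa/2$.

Suppose $\lambda_*<\lambda$. By~\eqref{eq:deriv}, $F$ extends continuously to
the closed ball. There~\eqref{eq:hyp} still holds, so $\cL$ is invertible on
$\fR$. The implicit function theorem, local uniqueness and compactness then
extend $F$ to a larger ball with $[F]<\kappa$. This is a contradiction, so
$\lambda_*=\lambda$.
\end{proof}

\subsection*{2. From analyticity to cluster channels}

Consider interactions supported on patches, and let
$|V|=\max_Z\lVert V_Z\rVert$. For any set $\gamma$ of patches, let $V|_\gamma$
retain only the terms in $\gamma$. For a function $G$ of $V$, put
\[
 \widetilde G_\gamma=\sum_{\gamma'\subseteq\gamma}
 (-1)^{|\gamma\setminus\gamma'|}G(V|_{\gamma'}),
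 \qquad\text{so that}\qquad G=\sum_\gamma\widetilde G_\gamma .
\]
The term $\widetilde G_\gamma$ vanishes whenever $V_Z=0$ for some $Z\in\gamma$.
Suppose that $G(V|_{\gamma'})$ is holomorphic and bounded by $A^{|\gamma|}$ on
$|V|<r$, for all $\gamma'\subseteq\gamma$. Then
$t\mapsto\widetilde G_\gamma(tV)$ vanishes to order $|\gamma|$ at zero, and the
Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
 \lVert\widetilde G_\gamma\rVert\leq(2A|V|/r)^{|\gamma|}.
\end{equation}
If $G-G(0)$ is additive over parts of $V$ covering disjoint sites, only clusters
contribute to it. If $G$ is multiplicative, $\widetilde G_\gamma$ factorizes
over the connected components of $\gamma$.

Below, $\Gamma$ always denotes a family of clusters covering disjoint sets of
sites. The next lemma is a standard estimate~\cite{SS}.

\begin{lemma}\label{lem:poly}
Let complex numbers $a_\gamma$, indexed by clusters, satisfy
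$\sum_{\gamma:\,x\in\bar\gamma}2^{|\bar\gamma|}|a_\gamma|\leq1$ for all $x$. Let
$\Xi(X)=\sum_\Gamma\prod_{\gamma\in\Gamma}a_\gamma$, summed over families inside
the set of sites $X$. Then $\Xi(X)\neq0$ and
$|\Xi(X)/\Xi(X\setminus x)-1|\leq1/2$ for $x\in X$.
\end{lemma}

\begin{proof}
We have $\Xi(X)=\Xi(X\setminus x)+\sum_{\gamma:\,x\in\bar\gamma\subseteq X}
a_\gamma\,\Xi(X\setminus\bar\gamma)$. By induction on $|X|$,
$|\Xi(X\setminus\bar\gamma)|\leq2^{|\bar\gamma|-1}|\Xi(X\setminus x)|$.
\end{proof}

In particular, $\Xi(X)$ has a holomorphic logarithm of modulus at most $|X|$,
and $\Xi(X)>0$ for real $a_\gamma$.

\begin{lemma}[Positive representation]\label{lem:mix}
Let $j>0$ be any one-site Choi matrix. Let $w_\gamma$ be Hermitian operators on
$\bar\gamma$ with $Ew_\gamma=0$ and
$\lVert w_\gamma\rVert\leq\eta^{|\gamma|}$. If $\eta$ is below a constant, then
\begin{equation}\label{eq:polymer}
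 J=\sum_\Gamma\bigotimes_{\gamma\in\Gamma}w_\gamma\otimes
 j^{\otimes\mathrm{rest}}
\end{equation}
is the Choi matrix of a cluster channel with parameter $C\eta$.
\end{lemma}

\begin{proof}
On each $B_x$ and $R_x$, fix a basis consisting of $1$ and traceless Hermitian
matrices of norm one. Expand $w_\gamma$ in the products $Q\otimes P$, where
$Q=\bigotimes Q_x$ acts on the outputs and $P=\bigotimes P_x$ on the references.
The coefficients are real, and only terms with $Q\neq1$ occur because
$Ew_\gamma=0$.

Each operator $1\pm Q\otimes P$ with $Q\neq1$ is a parity channel. To implement
it, measure $\{(1+s_xP_x^{\mathsf T})/2\}_{s_x=\pm1}$ at each site. At the sites
with $Q_x\neq1$, draw signs $t_x$ uniformly subject to
$\prod t_x=\pm\prod s_x$, and prepare $(1+t_xQ_x)/d$. At the other sites,
prepare $1/d$.

Let $p=\lambda_{\min}(j)$ and write $j=p1+(1-p)j'$, where $j'$ is a channel.
Then $j^{\otimes\bar\gamma}\pm p^{|\bar\gamma|}Q\otimes P$ is a mixture of
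product channels and one parity channel. Let $p_\gamma$ be $p^{-|\bar\gamma|}$
times the sum of the absolute values of the coefficients of $w_\gamma$. Then
$p_\gamma\leq(C\eta)^{|\gamma|}$. If $p_\gamma\neq0$, the operator
$j^{\otimes\bar\gamma}+w_\gamma/p_\gamma$ is a convex combination of these
mixtures. We take it as the Choi matrix of $\cM_\gamma$.

Apply Lemma~\ref{lem:poly} with $a_\gamma=-p_\gamma$. Following
Shearer~\cite{Shearer}, set
\[
 \Pr(\Gamma)=\Xi(\text{sites not covered by }\Gamma)
 \prod_{\gamma\in\Gamma}p_\gamma\;\geq0 .
\]
Inclusion--exclusion gives
$\sum_{\Gamma\supseteq\Gamma_0}\Pr(\Gamma)=\prod_{\gamma\in\Gamma_0}p_\gamma$
for every family $\Gamma_0$. For $\Gamma_0=\emptyset$, this shows that $\Pr$ is
a probability distribution. Expanding the product in~\eqref{eq:cluster} and
using the same identity yields~\eqref{eq:polymer}. Finally, a site is covered by
a cluster with $|\gamma|\geq m$ with probability at most the sum of the
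corresponding $p_\gamma$. This sum is at most $(C\eta)^m$.
\end{proof}

We now choose coordinates for the data. The form
\[
 \langle Y,Y'\rangle=\int_0^1\tau(Y^\dagger J_0^sY'J_0^{1-s})\,ds
\]
is an inner product, and is real on Hermitian operators. The space
$\fX\oplus\fG=\{Y:\tau(Yj)=0\}$ is closed under adjoints, and the spaces
$(\fX\oplus\fG)^{\otimes Z}$ for different $Z$ are orthogonal. For each patch
$Z$, choose a Hermitian orthonormal basis of the orthogonal complement of
$\fX^{\otimes Z}$ in $(\fX\oplus\fG)^{\otimes Z}$.

Call the resulting operators $O_a$. There are $O(n)$ of them. They are uniformly
bounded, orthonormal, and orthogonal to $\fR$. Together with reference
operators, they span all operators on patches. The patch marginals of a channel
$J$ are therefore equivalent to the numbers $q_a=\tau(JO_a)$.

\begin{lemma}[From data to multipliers]\label{lem:data}
Let $j$ be nondegenerate and let $r_1>0$ be a sufficiently small constant. Every
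real vector $q$ with $\lVert q\rVert_\infty\leq r_1$ is the data vector of
$e^{K_0+V+F(V)}$ for some $V=\sum_a\mu_aO_a$. The real vector $\mu=\mu(q)$ can
be chosen with $\mu(0)=0$ and
$\lVert\mu(q)-\mu(q')\rVert_\infty\leq2\lVert q-q'\rVert_\infty$.
\end{lemma}

\begin{proof}
Let $f_a(\mu)=\tau(JO_a)$. The trace of $\cL(O_a+\partial_aF)=0$ gives
$f_a=-\tau(\partial_aF)$. By Theorem~\ref{thm:analytic}, $f$ is holomorphic and
bounded in $\ell^\infty$ on a polydisc of constant radius. We have $f(0)=0$ and
\[
 \partial_bf_a(0)=\langle O_a,O_b+\partial_bF\rangle=\delta_{ab}.
\]
Cauchy's estimate on two-dimensional slices gives
$\lVert f'(\mu)-1\rVert_{\infty\to\infty}\leq C\lVert\mu\rVert_\infty\leq1/2$
for $\lVert\mu\rVert_\infty\leq2r_1$. The map $\mu\mapsto\mu+q-f(\mu)$ is
therefore a $\frac12$-contraction of the real cube of radius $2r_1$ into itself.
Its fixed point has the stated properties.
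\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The data satisfy $\lVert q\rVert_\infty\leq C\epsilon$. Choose $\epsilon_0$ so
that this is at most $r_1/2$. Lemma~\ref{lem:data} gives a channel
$J=e^{K_0+V+F}$ with these data and with $|V|\leq C\epsilon$. We may assume
$\lVert V\rVert_*\leq\lambda/2$. The data fix the expectation of $K_0+V$,
so~\eqref{eq:var} shows that $J=J_\cT$.

By Theorem~\ref{thm:analytic}, $V+F(V)$ is additive and holomorphic for $|V|$
below a constant. At $V|_\gamma$, its norm is at most $C|\gamma|$. Part (ii) now
follows from~\eqref{eq:schwarz}.

Similarly, $J$ is multiplicative. For $\gamma'\subseteq\gamma$, the factor of
$J(V|_{\gamma'})$ on $\bar\gamma$ has norm at most $C^{|\gamma|}$. Hence $J$ has
the form~\eqref{eq:polymer}, where $w_\gamma$ is the factor of
$\widetilde J_\gamma$ on $\bar\gamma$ and
$\lVert w_\gamma\rVert\leq(C|V|)^{|\gamma|}$. Since $EJ(V|_{\gamma'})=1$ for
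every $\gamma'$, we have $Ew_\gamma=0$. Lemma~\ref{lem:mix} proves (i).

For (iii), let $O_a$ belong to the patch $Z$.
Differentiating~\eqref{eq:polymer} gives
\[
 \partial_aJ=\sum_{\gamma\ni Z}\partial_aw_\gamma\otimes J^{(\gamma)} .
\]
Here $J^{(\gamma)}$ is the channel on the sites outside $\bar\gamma$ defined by
the terms of $V$ that avoid $\bar\gamma$. On the cube
$\lVert\mu\rVert_\infty\leq2r_1$, Cauchy's estimate gives
$\lVert\partial_aw_\gamma\rVert\leq(Cr_1)^{|\gamma|}/r_1$. A map on $m$ sites
with Choi matrix $w$ has diamond norm at most $d^m\lVert w\rVert$. For small
$r_1$ the sum over $\gamma$ therefore converges, and
$\lVert\partial_a\cT\rVert_\diamond\leq C$. Summing over the $O(n)$ coordinates
and using Lemma~\ref{lem:data} proves (iii).
\end{proof}

\subsection*{3. Comparison with the worst-case entropy}

\begin{lemma}\label{lem:patch}
Let $\cM$ have Choi matrix $J>0$. Put $\Sigma=E(J\log J)$ and
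$v=\tau(\Sigma^2)-\tau(\Sigma)^2$. For every $t>0$ there is a channel $\cM_1$
with $S(\cM_1)\geq S_\pi(\cM)-t$ and $\tau|J_{\cM_1}-J|\leq3\sqrt v/t$.
\end{lemma}

\begin{proof}
On the input $\phi_R^{1/2}|\Phi_{A:R}\rangle$, the output of $\cM$ has the same
spectrum as $d^{-n}J^{1/2}\phi_RJ^{1/2}$. The latter is the image of $\phi_R$
under a channel. Data processing for the relative entropy between $\phi_R$ and
the maximally mixed state gives
\begin{equation}\label{eq:tangent}
 S(B|R)\geq n\log d-\tr(\phi_R\Sigma).
\end{equation}
Let $\Pi$ project onto the eigenvalues of $\Sigma$ that are at most
$\tau(\Sigma)+t$. Set $J_{\cM_1}=\Pi J\Pi+1-\Pi$. This channel measures
$\Pi^{\mathsf T}$ on the input. It applies $\cM$ on success, and outputs the
maximally mixed state on failure.

On any pure input, the first branch has conditional entropy at least
$S_\pi(\cM)-t$ by~\eqref{eq:tangent}. The second has conditional entropy
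$n\log d$. Concavity of the conditional entropy gives the first claim.
Chebyshev's inequality gives $\tau(1-\Pi)\leq v/t^2$, and the gentle measurement
lemma gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $\cM=\cT$. The function $\Sigma(V)=E(JK)$ is holomorphic, and
$\Sigma(V)-\Sigma(0)$ is additive. By~\eqref{eq:schwarz}, $\Sigma$ is a sum of
bounded one-site terms and of cluster terms of norm at most
$(C\epsilon)^{|\gamma|}$. Terms on disjoint sites are uncorrelated under $\tau$,
so $v\leq Cn$. Apply Lemma~\ref{lem:patch} with $t=n^{3/4}$. The data $q^{(1)}$
of $\cM_1$ then satisfy $\lVert q^{(1)}-q\rVert_\infty\leq Cn^{-1/4}$.

Let $\eta=C'n^{-1/4}$ for a large constant $C'$. We may assume $\eta<1$, since
the claimed bounds are trivial for bounded $n$. The vector
$q+(1-\eta)(q-q^{(1)})/\eta$ has norm at most $r_1$. By Lemma~\ref{lem:data}, it
is the data vector of a channel $\cM_2$. The mixture $(1-\eta)\cM_1+\eta\cM_2$
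has data exactly $q$. The channel entropy is concave and lies in
$[-n\log d,n\log d]$, so
\[
 S(\cT^*)\geq S_\pi(\cT)-n^{3/4}-2\eta n\log d .
\]
By~\eqref{eq:var}, $D(J_{\cT^*}\Vert J_\cT)=S_\pi(\cT)-S_\pi(\cT^*)$. Since
$S\leq S_\pi$, this proves~\eqref{eq:gap}.

Now let $O=\sum_iO^{(i)}$, where $O^{(i)}$ is Hermitian, acts on $X_i$ and has
norm at most one. Put $H=K_0+V$. By Theorem~\ref{thm:analytic}, $\Psi(H+tO)$ is
holomorphic on a disc whose radius depends on $\ell$ but not on $n$. Its
derivative there is at most $C_\ell n$. Cauchy's estimate and~\eqref{eq:var}
give, for small $t>0$,
\[
 t\,\tau(J_{\cT^*}O)-D(J_{\cT^*}\Vert J_\cT)
 \leq\Psi(H+tO)-\Psi(H)\leq t\,\tau(J_\cT O)+C_\ell nt^2 .
\]
Take $t$ proportional to $n^{-1/8}$ and optimize each $O^{(i)}$. The trace
distances between the marginal Choi states then sum to at most $C_\ell n^{7/8}$.
Passing to diamond norms costs a factor $d^\ell$, which proves~\eqref{eq:marg}.
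\end{proof}

\subsection*{4. Infinite temperature}

\begin{proof}[Proof of Theorem~\ref{thm:hot}(i)]
Here $j=1$, and $H$ plays the role of the interaction. If
$\lVert H\rVert\leq1/8$, the map
\[
 F\mapsto-EH-E\bigl(e^{H+F}-1-H-F\bigr)
\]
is a contraction of the ball $\lVert F\rVert\leq1/4$ into itself, in any
dimension and for complex $H$. Its fixed point is a holomorphic solution of
$Ee^{H+F}=1$ with $\lVert J\rVert\leq2$. As before, $F$ is additive and $J$ is
multiplicative near $H=0$.

Fix $m\geq1$. For clusters with $|\gamma|\leq m$, we can
apply~\eqref{eq:schwarz} with $r=1/(8m)$. This bounds $\widetilde F_\gamma$ and
$w_\gamma=\widetilde J_\gamma$ by $(32m|H|)^{|\gamma|}$. Let $F'$ be the sum of
$\widetilde F_\gamma$ over these clusters, and let $J'$ be the
sum~\eqref{eq:polymer} restricted to them.

Suppose $|H|<c_1/m$, with $c_1$ small and independent of $m$. Then $F'$ is
additive and $J'$ is multiplicative. For every set $\gamma$ of patches,
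$\lVert F'(H|_\gamma)\rVert\leq C|\gamma|$ and
$\lVert J'(H|_\gamma)\rVert\leq C^{|\gamma|}$. For Hermitian terms, $J'$ is a
cluster channel with parameter $Cm|H|$ by Lemma~\ref{lem:mix}.

Put $\rho=e^{H+F'}$, $\Xi_1=\tau(\rho)$ and $\Xi_2=\tau(J'^2\rho^{-1})$. Both
$\Xi_i$ are multiplicative and are bounded by $C^{|\gamma|}$ at $H|_\gamma$.
By~\eqref{eq:schwarz} and Lemma~\ref{lem:poly}, $\log\Xi_i$ is holomorphic and
bounded by $n$ on $|H|<c_2/m$, with $c_2$ independent of $m$.

Along the line $tH$, both $F'-F$ and $J'-J$ are $O(t^{m+1})$ at fixed $n$. Hence
so is $\log\Xi_i$, and the Schwarz lemma gives
\begin{equation}\label{eq:xi}
 |\log\Xi_i|\leq n\,(m|H|/c_2)^{m+1}.
\end{equation}

For Hermitian terms, \eqref{eq:var} implies
$\Psi(H)+\tau(F')=D(J''\Vert J)-D(J''\Vert\rho)$ for every channel $J''$. Take
$J''=J$ and use $D(J\Vert\rho)\geq-\log\Xi_1$. Then take $J''=J'$ and use
$D(J'\Vert\rho)\leq\log\Xi_2$, which bounds the relative entropy by the
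Petz--R\'enyi divergence of order two. We find
\begin{equation}\label{eq:sandwich}
 D(J'\Vert J)-\log\Xi_2\leq\Psi(H)+\tau(F')\leq\log\Xi_1 .
\end{equation}
Choose $m=\lfloor c/\beta\rfloor$, with $c\leq c_2/e$ so small that the cluster
parameter is at most $1/2$. Then $D(J'\Vert J)\leq2ne^{-c/\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hot}(ii)]
\emph{The limit and its expansion.}
Write $\Psi_n=\Psi(H_n)$. Since
$|\Psi_{n+n'}-\Psi_n-\Psi_{n'}|\leq\lVert h\rVert$, the limit of $\Psi_n/n$
exists. With $S_\pi$ in place of $S$, the maximum in~\eqref{eq:psi} is
$n\log2+\Psi_n$. With $S$ it is no larger.

For the converse, delete every $\ell$-th bond, at a cost $O(n/\ell)$. The
resulting channel~\eqref{eq:gibbs} is a product over segments, so its variance
$v$ is $O(n)$ at fixed $\ell$ and $h$. Lemma~\ref{lem:patch} with $t=n^{3/4}$
then loses only $o(n)$ more. Letting $n\to\infty$ and then $\ell\to\infty$ gives
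$\psi(h)=\log2+\lim\Psi_n/n$.

For fixed $m$, the quantity $\tau(F')/n$ converges to a sum of $m$ functions
holomorphic near $h=0$, one for each length of interval. By~\eqref{eq:xi}
and~\eqref{eq:sandwich}, $\psi(\beta h)$ therefore has an asymptotic expansion.
For $k\geq1$, its coefficient $p_k$ is a homogeneous polynomial of degree $k$,
namely the limit of the degree-$k$ Taylor term of $\Psi_n/n$.

\emph{Reduction to one complex family.}
Suppose the radius of convergence is positive on a set of $h$ of positive
measure. Then $|p_k|\leq A^k$ for all $k\geq1$ on some set $G$ of positive
measure inside a ball $B\subset\mathbb R^N$ centered at zero, for some $A$. The
Brudnyi--Ganzburg inequality~\cite{BG} states that every real polynomial $p$ of
degree $k$ obeys
\[
 \sup_B|p|\leq\bigl(4N\operatorname{vol}B/\operatorname{vol}G\bigr)^k\sup_G|p| .
\]
By polarization, passing to complex arguments costs only another factor
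exponential in $k$. Thus $\sum_kp_k$ converges uniformly on a complex
neighborhood of $h=0$. We show that this fails on the family
\[
 h=b\,\sigma^z_{B_1}\sigma^z_{R_1}+u\,\sigma^+_{B_1}+v\,\sigma^-_{B_1}
 +g\,\sigma^-_{B_1}\sigma^x_{R_1}\sigma^+_{B_2},\qquad b,u,v,g\in\mathbb C,
\]
where $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$.

Give each bond its own variable $g_x$ for a moment. By additivity, a monomial in
the $g_x$ occurs in $\Psi_n$ only if its bonds form an interval, and its
coefficient depends only on that interval. We may therefore include the one-site
terms on the last site without changing the coefficients per site. Moreover, the
coefficient $\chi_{n,m}(b)$ of $u^2v^2g^{2m}$ in $\Psi_n$ is affine in $n$ for
$n>2m$. The coefficient per site is thus $\chi_{n+1,m}-\chi_{n,m}$ for any such
$n$. Convergence would make it holomorphic on a disc $|b|<r$ independent of $m$.
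We will find a pole in that disc.

\emph{The coefficient.}
Take $j=e^{b\sigma^z\otimes\sigma^z}/\cosh b$ as the uncoupled Choi matrix,
absorbing the scalar into $F$. Conjugation by unitaries on the outputs leaves $E$
invariant. Rotating all outputs about the $z$ axis by the same angle shows that
$Ee^K$ depends on $u,v$ only through $z=uv$. Rotating by angles proportional to
the position shows that, at $u=v=0$, it does not depend on $g$. Hence
\[
 Ee^K=Ee^{K_0+F}+zY_1(F)+z^2Y_2(F)+\cdots
\]
for some functions $Y_1,Y_2$. Put $Y=Y_1(0)$, and write the solution of $Ee^K=1$
as $F=zF_1+z^2F_2+\cdots$. At first order, $F_1=-\cL_0^{-1}Y$. The derivative of
$\tau(e^K)$ in a direction $X\in\fR$ is $\tau(XEe^K)$. The trace of the
second-order equation is therefore
\[
 \tau(F_2)+\tfrac12\tau(F_1\cL_0F_1)+\tau(F_1Y)+\tau(Y_2(0))=0 .
\]
Consequently the coefficient of $z^2$ in $\Psi_n$ is
\begin{equation}\label{eq:second}
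 \tau(Y_2(0))-\tfrac12\tau(Y\cL_0^{-1}Y).
\end{equation}
The first term is holomorphic for $|b|<\pi/2$.

Expand $Y$ in a Dyson series. A term survives $E$ only if each output receives
equally many factors $\sigma^+$ and $\sigma^-$. This forces an excitation to be
created at some site $x$, to cross the next $m\geq0$ bonds once each, and to be
annihilated at $x+m$. Thus $Y=\sum_{x,m}g^mY_{x,m}$, where
\[
 Y_{x,m}=\int_{[0,1]^{m+2}}dt_0\cdots dt_{m+1}\,
 \bigotimes_{i=0}^ma_i(t_i,t_{i+1})_{R_{x+i}} .
\]
For $i<m$, the factor $a_i(t,t')$ is the image under $E$ of $j$ with
$\sigma^+_B$ inserted at imaginary time $t$ and $\sigma^-_B\sigma^x_R$ at time
$t'$. It is off-diagonal in the $\sigma^z$ basis and equals $\sigma^x/2+O(b)$.
The last factor has no $\sigma^x_R$; it is diagonal and equals $1/2+O(b)$. The
error terms are uniform in $t,t'$ and $m$.

The one-site map $\ell_s$ fixes diagonal operators. It multiplies off-diagonal
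ones by $\cosh(b(1-2s))/\cosh b$. Hence $\cL_0Y_{x,m}=\theta_m(b)Y_{x,m}$, where
\[
 \theta_m(b)=(\cosh b)^{-m}\int_0^1\cosh^m(bt)\,dt .
\]
The trace $\tau(Y_{x,m}Y_{x',m'})$ vanishes unless the two operators are
off-diagonal on the same sites. For $m\geq1$, \eqref{eq:second} therefore gives
\begin{equation}\label{eq:pole}
 \chi_{n+1,m}(b)-\chi_{n,m}(b)=-\frac{\tau(Y_{1,m}^2)}{2\,\theta_m(b)}
 +\text{a function holomorphic on }|b|<\pi/2 .
\end{equation}

\emph{The numerator does not vanish.}
We can write
\[
 4^{m+1}\tau(Y_{1,m}^2)=\int\prod_{i=0}^mk_i(y_i,y_{i+1})\,dy_0\cdots dy_{m+1},
 \qquad y_i\in[0,1]^2 .
\]
Here $|k_i-1|\leq1/6$ for $|b|\leq r_0$, with $r_0$ independent of $m$. Let
$f_0=1$ and $f_{i+1}(y')=\int f_i(y)k_i(y,y')\,dy$. Suppose that
$|f_i/\nu_i-1|\leq1/3$ for some constant $\nu_i\neq0$. Then
$\nu_{i+1}=\int f_i$ has modulus at least $\frac23|\nu_i|$, and
\[
 |f_{i+1}-\nu_{i+1}|\leq\tfrac16\cdot\tfrac43|\nu_i|\leq\tfrac13|\nu_{i+1}| .
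\]
By induction $\int f_{m+1}\neq0$. So $\tau(Y_{1,m}^2)\neq0$ for $|b|\leq r_0$.

\emph{The denominator does.}
As $m\to\infty$, the function $\int_0^1\cosh^m(\zeta t/\sqrt m)\,dt$ converges,
locally uniformly in $\zeta$, to $I(\zeta^2)$, where
$I(y)=\int_0^1e^{yt^2/2}dt$. The function $I$ is entire of exponential type. If
it had no zeros, Hadamard's theorem would give $I(y)=e^{ay}$. This is impossible,
because $I''(0)=1/20$ while $I'(0)^2=1/36$.

By Hurwitz's theorem, $\theta_m$ has a zero of modulus $O(m^{-1/2})$ for all
large $m$. Eventually this zero lies in $|b|<\min(r,r_0)$, where it is a pole
of~\eqref{eq:pole}. This contradiction completes the proof.
\end{proof}

\end{document}
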